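# A Short Proof of the Validity of Adaptive Confidence Intervals in Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first stage coefficients in Q-learning are estimated nonregularly when some patients have no second stage treatment effect. Laber, Lizotte, Qian, Pelham and Murphy bounded the estimation error above and below. They showed that the limiting distribution of the bounds is unchanged by local alternatives and is consistently estimated by the bootstrap. We give a short proof of these results that uses no empirical process theory. The bounds are built from increments of a single piecewise linear function, which converges in Lipschitz seminorm. Fixed alternatives, local alternatives and the bootstrap then follow from one expansion and the central limit theorem for a sample mean. We also make explicit a moment condition on the local alternatives that the original proof uses, and show that it cannot be dropped.

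## 1 Introduction

A dynamic treatment regime recommends a treatment at each stage of care as a function of the patient's history. Q-learning estimates an optimal regime by a backward sequence of regressions (Watkins and Dayan 1992; Murphy 2005). The response in the first stage regression contains a maximum of fitted second stage values. When that maximum is tied for a positive fraction of patients, the first stage estimator is nonregular and the usual confidence intervals can fail (Robins 2004). Proposed remedies include thresholding (Chakraborty et al. 2010) and the $m$-out-of-$n$ bootstrap (Chakraborty et al. 2013).

This paper concerns the adaptive confidence interval (ACI) of Laber et al. (2011), hereafter LLQPM; the journal version is Laber et al. (2014). We know of no proof of its validity other than the authors' own. The proof in the supplement to LLQPM writes the bounds as functionals of empirical processes indexed by six classes of functions. It uses Vapnik–Chervonenkis and Donsker theory, versions of Donsker's theorem for the bootstrap and for contiguous alternatives, and a bootstrap continuous mapping theorem.

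Two observations make this machinery unnecessary. First, the sample, the local alternative and the bootstrap sample are all perturbations of one distribution. A single expansion about that distribution, applied twice and subtracted, covers every case. Second, the supremum defining the upper bound ranges over increments of one function, so all errors in it are controlled by a Lipschitz seminorm. The expansion, the pretest and the Lipschitz estimate all rest on the same fact: a small change in $u$ can reverse the sign of $h^\intercal u$ only for $h$ in a thin wedge.

Several ingredients are borrowed. The bounds are due to LLQPM, as is the idea of confining pretest errors to a thin set (their Supplement, Theorem 1.7). Our expansion is a directly verified case of the directional delta method of Shapiro (1991) and Dümbgen (1993). Viewing a pretest as an estimator of a directional derivative follows Fang and Santos (2019), and the link between the bootstrap and local alternatives is familiar from Beran (1997). We need one uniform law of large numbers, for half-spaces. Such laws go back to Wolfowitz (1954) and Ranga Rao (1962), and we prove the required version in a few lines.

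Section 2 defines the ACI and states the results. Section 3 proves them. Section 4 discusses the scope of the argument.

## 2 The ACI for two stages of binary treatment

We observe $n$ independent trajectories $(X_1,A_1,Y_1,X_2,A_2,Y_2)$ from a distribution $P$, with covariates $X_t$, treatments $A_t\in\{1,2\}$ and responses $Y_t$. Let $H_{t,0}$ and $H_{t,1}$ be the features of the stage $t$ history that enter as main effects and as interactions with treatment. The stage $t$ regressor is $B_t\triangleq(H_{t,0}^\intercal,H_{t,1}^\intercal 1_{A_t=1})^\intercal$. We write $H_2\triangleq(H_{2,0}^\intercal,H_{2,1}^\intercal)^\intercal$ and abbreviate $H\triangleq H_{2,1}\in\mathbb R^p$.

For a distribution $R$, let $Rf$ denote the integral of $f$ over the trajectory, with any other arguments held fixed. Put $\Sigma_t(R)\triangleq RB_tB_t^\intercal$. Applied to $R$, Q-learning returns

$$
\begin{aligned}
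\beta_2(R)&=(\beta_{2,0}(R)^\intercal,\theta(R)^\intercal)^\intercal\triangleq\Sigma_2(R)^{-1}RB_2Y_2,\\
\beta_1(R)&\triangleq\Sigma_1(R)^{-1}RB_1\big(Y_1+H_{2,0}^\intercal\beta_{2,0}(R)+[H^\intercal\theta(R)]_+\big).
\end{aligned}
$$

Here $\theta$ is the parameter that LLQPM call $\beta_{2,1}$. A star denotes evaluation at $P$, and $\Sigma_{t,\infty}\triangleq\Sigma_t(P)$. The estimators are $\hat\beta_t\triangleq\beta_t(\mathbb P_n)$, where $\mathbb P_n$ is the empirical measure. The normal equations say that $Pg=0$, where $g=(g_1^\intercal,g_2^\intercal)^\intercal$ and

$$
g_1\triangleq B_1\big(Y_1+H_{2,0}^\intercal\beta_{2,0}^*+[H^\intercal\theta^*]_+-B_1^\intercal\beta_1^*\big),\qquad g_2\triangleq B_2(Y_2-B_2^\intercal\beta_2^*).
$$

The bounds are needed under three sampling schemes. In each, $R_n$ is the empirical measure of $n$ independent draws from a distribution $S_n$.

| Scheme | $S_n$ | $R_n$ |
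|---|---|---|
| Fixed | $P$ | $\mathbb P_n$ |
| Local | $P_n$, as in (A4) below | $\mathbb P_n$ |
| Bootstrap | $\mathbb P_n$, sampled from $P$ | the bootstrap measure $\hat{\mathbb P}_n^{(b)}$ |

Fix $c\in\mathbb R^{\dim(\beta_1^*)}$ and define the estimation errors

$$
\mathbb D_n\triangleq c^\intercal\sqrt n\{\beta_1(R_n)-\beta_1(S_n)\},\qquad \mathbb V_n\triangleq\sqrt n\{\theta(R_n)-\theta(S_n)\}.
$$

Let $\hat g_2\triangleq B_2(Y_2-B_2^\intercal\beta_2(R_n))$. The plug-in covariance estimator $\hat\Sigma_{21,21}$ is the lower right $p\times p$ block of $\Sigma_2(R_n)^{-1}(R_n\hat g_2\hat g_2^\intercal)\Sigma_2(R_n)^{-1}$. The pretest statistic is $\hat T(h)\triangleq n(h^\intercal\theta(R_n))^2/h^\intercal\hat\Sigma_{21,21}h$; its value at $h=0$ is immaterial. Given a threshold $\lambda_n$, put

$$
\begin{aligned}
\hat\kappa(v)&\triangleq c^\intercal\Sigma_1(R_n)^{-1}R_nB_1[H^\intercal v]_+1_{\hat T(H)\le\lambda_n},\\
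\kappa(v)&\triangleq c^\intercal\Sigma_{1,\infty}^{-1}PB_1[H^\intercal v]_+1_{H^\intercal\theta^*=0}.
\end{aligned}
$$

The upper bound is

$$
\mathcal U(c)\triangleq\mathbb D_n-\big\{\hat\kappa(\mathbb V_n+\sqrt n\,\theta(S_n))-\hat\kappa(\sqrt n\,\theta(S_n))\big\}+\sup_{\gamma\in\mathbb R^p}\big\{\hat\kappa(\mathbb V_n+\gamma)-\hat\kappa(\gamma)\big\}. \tag{1}
$$

This is display (7) of LLQPM, rewritten by means of their (6) and (8). In the local and bootstrap schemes it is (10) and (11) of their Supplement. The lower bound $\mathcal L(c)$ has an infimum in place of the supremum, so that $\mathcal L(c)\le\mathbb D_n\le\mathcal U(c)$. A superscript $(b)$ marks the bootstrap versions. The matrices inverted above are nonsingular with probability tending to one, and the statistics may be defined arbitrarily otherwise.

The assumptions are as follows.

**(A1)** $P\|H_2\|^2\|B_1\|^2<\infty$ and $PY_2^2\|B_2\|^2<\infty$.

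**(A2)** The matrices $\Sigma_{1,\infty}$, $\Sigma_{2,\infty}$ and $\Omega\triangleq\mathrm{Cov}(g)$ exist and are positive definite.

**(A3)** $\lambda_n\to\infty$ and $\lambda_n/n\to0$.

**(A4)** For some measurable function $s$, the distributions $P_n$ satisfy

$$
\int\Big[\sqrt n\big(dP_n^{1/2}-dP^{1/2}\big)-\tfrac12 s\,dP^{1/2}\Big]^2\to0, \tag{2}
$$

and in addition:

- (a) $\sqrt n(\theta(P_n)-\theta^*)\to\gamma^*\in\mathbb R^p$;
- (b) $P_n\|H_2\|^2\|B_1\|^2$ and $P_nY_2^2\|B_2\|^2$ are bounded;
- (c) $P_n\|g\|^2$ is bounded, and $\Sigma_t(P_n)\to\Sigma_{t,\infty}$ for $t=1,2$.

LLQPM do not list (c), but their proof uses it, and the statements about $P_n$ are false without it; see Remark 2.4.

To describe the limits, let $z=(z_1^\intercal,z_2^\intercal)^\intercal$ be partitioned like $g$. Define linear maps $V_0$, $V$, $W$ and $m$ by

$$
\begin{gathered}
(V_0(z)^\intercal,V(z)^\intercal)^\intercal\triangleq\Sigma_{2,\infty}^{-1}z_2,\qquad W(z)\triangleq\Sigma_{1,\infty}^{-1}\{z_1+(PB_1H_{2,0}^\intercal)V_0(z)\},\\
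m(z)\triangleq c^\intercal W(z)+c^\intercal\Sigma_{1,\infty}^{-1}\big(PB_1H^\intercal1_{H^\intercal\theta^*>0}\big)V(z),
\end{gathered}
$$

where $V(z)\in\mathbb R^p$. Let $Z\sim N(0,\Omega)$. The jointly normal, mean zero vectors of LLQPM are $\mathbb W_\infty\triangleq W(Z)$ and $\mathbb V_\infty\triangleq V(Z)$. The next three results carry the same numbers as in their paper.

**Theorem 2.1** (Limits of the estimator and the bounds). *Assume (A1)–(A3), and assume (A4) in statements about $P_n$. Write $\beta_{1,n}^*\triangleq\beta_1(P_n)$.*

1. *Under $P$, $\ c^\intercal\sqrt n(\hat\beta_1-\beta_1^*)\rightsquigarrow m(Z)+\kappa(\mathbb V_\infty)$.*
2. *Under $P_n$, $\ c^\intercal\sqrt n(\hat\beta_1-\beta_{1,n}^*)\rightsquigarrow m(Z)+\kappa(\mathbb V_\infty+\gamma^*)-\kappa(\gamma^*)$.*
3. *Under both $P$ and $P_n$,*
$$
\mathcal U(c)\rightsquigarrow m(Z)+\sup_{\gamma\in\mathbb R^p}\{\kappa(\mathbb V_\infty+\gamma)-\kappa(\gamma)\},
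$$
*jointly with $\mathcal L(c)$, whose limit has an infimum in place of the supremum.*

Let $\mathbb E_M$ denote expectation over the bootstrap weights given the data. Let $BL_1(\mathbb R^2)$ be the set of 1-Lipschitz functions from $\mathbb R^2$ to $[-1,1]$.

**Theorem 2.2** (Consistency of the bootstrap). *Under (A1)–(A3),*

$$
\sup_{\varphi\in BL_1(\mathbb R^2)}\Big|\mathbb E\varphi\big(\mathcal U(c),\mathcal L(c)\big)-\mathbb E_M\varphi\big(\mathcal U^{(b)}(c),\mathcal L^{(b)}(c)\big)\Big|\to0\quad\text{in probability.}
$$

**Corollary 2.3.** *Assume (A1)–(A3), $c\ne0$ and $0<\alpha<1$. Let $\hat u$ be the $1-\alpha/2$ quantile of $\mathcal U^{(b)}(c)$ and $\hat l$ the $\alpha/2$ quantile of $\mathcal L^{(b)}(c)$, given the data. Then*

$$
\liminf_{n\to\infty}\ \Pr\big(c^\intercal\hat\beta_1-\hat u/\sqrt n\le c^\intercal\beta_1^*\le c^\intercal\hat\beta_1-\hat l/\sqrt n\big)\ge1-\alpha .
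$$

*If $P(H^\intercal\theta^*=0)=0$, the probability converges to $1-\alpha$. Under (A4), both conclusions also hold for data from $P_n$ with target $c^\intercal\beta_{1,n}^*$.*

The coverage event depends only on the data, so $\Pr$ is the sampling probability. For $c=0$ the interval covers trivially.

**Remark 2.4.** The Supplement to LLQPM treats $P_n\|B_2\|^4$ as bounded in proving its Lemma 1.3, and reuses that argument for $B_1$ in Lemma 1.8. Its multistage version of (A4) also bounds $P_nY_1^2\|B_1\|^2$. Together with (b), these bounds imply (c), by (5) below. Thus (c) asks for no more than the original proof does.

To see that (c) cannot be omitted, take $Y_1=0$, $H_{1,0}=H_{1,1}=1$, $H_{2,0}=X$ and $Y_2=X+\varepsilon$. Let $X-1$, $H$ and $\varepsilon$ be standard normal, and let $A_1,A_2$ be uniform, all independent. Then (A1) and (A2) hold, with $\beta_1^*=\beta_2^*=(1,0)^\intercal$. Form $P_n$ by independently replacing $(X,Y_2)$ with $(n,0)$ with probability $n^{-2}$. Conditions (2), (a) and (b) hold with $s=0$ and $\gamma^*=0$.

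Here $P_nX^2\to3$, $P_nXY_2\to2$ and $P_nX\to1$, so $\beta_{1,n}^*\to(2/3,0)^\intercal$. With probability at least $1-1/n$ no observation is replaced, so $\hat\beta_1\to(1,0)^\intercal$ in probability. For $c=(1,0)^\intercal$, both $\mathbb D_n$ and $\mathcal U(c)\ge\mathbb D_n$ therefore diverge.

## 3 Proofs of the results in Section 2

Assumptions (A1)–(A3) are in force throughout. The symbols $o_p$ and $O_p$ refer to all the randomness in a scheme; in the bootstrap scheme this means data and weights together. Suprema not known to be measurable are handled in outer probability. We write $\mathrm{Lip}(\cdot)$ for the least Lipschitz constant of a function, and set

$$
F\triangleq\|B_1\|\,\|H_2\|,\qquad a\triangleq\Sigma_{1,\infty}^{-1}c,\qquad a_n\triangleq\Sigma_1(R_n)^{-1}c .
$$

The definition of $\kappa$ gives

$$
\mathrm{Lip}(\kappa)\le\|a\|\,PF<\infty,\qquad \kappa(v+t\theta^*)=\kappa(v)\quad\text{for all }t\in\mathbb R. \tag{3}
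$$

### 3.1 A representation of the estimation error and the bounds

Say that a sequence $R_n$ of possibly random distributions *approximates $P$* if:

- (i) $\Sigma_t(R_n)\to\Sigma_{t,\infty}$ in probability for $t=1,2$, and $R_nf\to Pf$ in probability for each fixed measurable $f$ with $|f|\le F$;
- (ii) $\sqrt n\,R_ng=O_p(1)$.

**Theorem 3.1.** *Suppose that $S_n$ and $R_n$ approximate $P$, and that $\hat\Sigma_{21,21}$ has a positive definite limit in probability. Put*

$$
\mathbb Z_n\triangleq\sqrt n(R_n-S_n)g,\qquad\gamma_n\triangleq\sqrt n(\theta(S_n)-\theta^*),\qquad\Phi(z,\gamma)\triangleq m(z)+\kappa(V(z)+\gamma)-\kappa(\gamma).
$$

*Then*

$$
\big(\mathbb D_n,\ \mathcal U(c),\ \mathcal L(c)\big)=\Big(\Phi(\mathbb Z_n,\gamma_n),\ \sup_\gamma\Phi(\mathbb Z_n,\gamma),\ \inf_\gamma\Phi(\mathbb Z_n,\gamma)\Big)+o_p(1).
$$

*Proof.* Apply Lemma 3.3 below to $R_n$ and to $S_n$, and subtract. Since $V$ and $m$ are linear, $\mathbb V_n=V(\mathbb Z_n)+o_p(1)=O_p(1)$ and

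$$
\mathbb D_n=m(\mathbb Z_n)+\kappa(\mathbb V_n+\gamma_n)-\kappa(\gamma_n)+o_p(1). \tag{4}
$$

Replacing $\hat\kappa$ by $\kappa$ changes every increment in (1) by at most $\|\mathbb V_n\|\,\mathrm{Lip}(\hat\kappa-\kappa)$. This bound does not involve $\gamma$ and is $o_p(1)$ by Lemma 3.4. Since $\sqrt n\,\theta(S_n)=\gamma_n+\sqrt n\,\theta^*$, (3) shows that the subtracted increment in (1) then cancels the increment in (4). Hence

$$
\mathcal U(c)=m(\mathbb Z_n)+\sup_\gamma\{\kappa(\mathbb V_n+\gamma)-\kappa(\gamma)\}+o_p(1),
$$

and likewise for $\mathcal L(c)$. As $\kappa$ is Lipschitz, we may replace $\mathbb V_n$ by $V(\mathbb Z_n)$ here and in (4). $\square$

### 3.2 Analysis of the error terms

In this section $R_n$ is any sequence that approximates $P$. For $u\in\mathbb R^p$ and $\epsilon\ge0$, define a wedge and its weighted indicator:

$$
C(u,\epsilon)\triangleq\{h:0<|h^\intercal u|\le\epsilon\|h\|\},\qquad w_{u,\epsilon}\triangleq F\,1_{H\in C(u,\epsilon)}.
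$$

We use two properties.

- **(W1)** As $\epsilon\downarrow0$ the wedges decrease to the empty set, so $Pw_{u,\epsilon}\to0$.
- **(W2)** If $\|v-u\|\le\epsilon$, $h^\intercal u\ne0$ and $h\notin C(u,\epsilon)$, then $|h^\intercal(v-u)|<|h^\intercal u|$. Hence $h^\intercal v$ has the sign of $h^\intercal u$.

Let $\kappa_n(v)\triangleq a_n^\intercal R_nB_1[H^\intercal v]_+1_{H^\intercal\theta^*=0}$. This is what $\hat\kappa$ would be if the pretest made no errors.

**Lemma 3.2.**

1. *If $u$ is fixed and $0\le\epsilon_n=o_p(1)$, then $R_nw_{u,\epsilon_n}=o_p(1)$.*
2. *If $|f|\le F$, then $\sup_{v\in\mathbb R^p}|(R_n-P)f1_{H^\intercal v>0}|=o_p(1)$.*
3. $\mathrm{Lip}(\kappa_n-\kappa)=o_p(1)$.

*Proof.* For part 1, fix $\epsilon>0$. With probability tending to one, $R_nw_{u,\epsilon_n}\le R_nw_{u,\epsilon}=Pw_{u,\epsilon}+o_p(1)$. Now use (W1).

For part 2, we show by induction on the dimension of a linear subspace $E\subseteq\mathbb R^p$ that

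$$
\Delta_n(E)\triangleq\sup_{v\in\mathbb R^p}\big|(R_n-P)f1_{H\in E}1_{H^\intercal v>0}\big|=o_p(1).
$$

Clearly $\Delta_n(\{0\})=0$. If $E\neq\{0\}$, then by projecting and rescaling we may restrict $v$ to the unit sphere of $E$. Fix $\eta>0$. For each $u$ on that sphere, use (W1) to choose $\epsilon(u)>0$ with $Pw_{u,\epsilon(u)}\le\eta$. If $\|v-u\|<\epsilon(u)$, then (W2) gives

$$
1_{h^\intercal v>0}=1_{h^\intercal u>0}+1_{h^\intercal u=0}1_{h^\intercal v>0}\qquad\text{for }h\notin C(u,\epsilon(u)).
$$

On the wedge the two sides differ by at most one. Therefore

$$
\big|(R_n-P)f1_{H\in E}1_{H^\intercal v>0}\big|\le\big|(R_n-P)f1_{H\in E}1_{H^\intercal u>0}\big|+\Delta_n(E\cap u^\perp)+(R_n+P)w_{u,\epsilon(u)}.
$$

The right side does not involve $v$. By (i) and the induction hypothesis it is at most $2\eta+o_p(1)$. Finitely many of the balls $\|v-u\|<\epsilon(u)$ cover the sphere, so $\Delta_n(E)\le2\eta+o_p(1)$. Since $\eta$ is arbitrary, the induction is complete.

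For part 3, the identity $[h^\intercal(\gamma+v)]_+-[h^\intercal\gamma]_+=h^\intercal v\int_0^11_{h^\intercal(\gamma+tv)>0}\,dt$ gives

$$
\mathrm{Lip}(\kappa_n-\kappa)\le\|a_n\|\sup_v\big\|(R_n-P)B_1H^\intercal1_{H^\intercal\theta^*=0}1_{H^\intercal v>0}\big\|+\|a_n-a\|\,PF .
$$

Apply part 2 to each entry of the matrix, and note that $a_n\to a$ in probability by (i). $\square$

**Lemma 3.3** (Expansion of the coefficients). *Let $\xi_n\triangleq\sqrt n\,R_ng$, $\ \delta_{0,n}\triangleq\sqrt n(\beta_{2,0}(R_n)-\beta_{2,0}^*)$ and $\delta_n\triangleq\sqrt n(\theta(R_n)-\theta^*)$. Then $\delta_{0,n}=V_0(\xi_n)+o_p(1)$, $\ \delta_n=V(\xi_n)+o_p(1)$, and*

$$
c^\intercal\sqrt n(\beta_1(R_n)-\beta_1^*)=m(\xi_n)+\kappa(\delta_n)+o_p(1).
$$

*Proof.* We have $\sqrt n(\beta_2(R_n)-\beta_2^*)=\Sigma_2(R_n)^{-1}\sqrt n\,R_ng_2$. With (i) and (ii), this proves the first two claims and shows that $\delta_{0,n}$ and $\delta_n$ are $O_p(1)$. Define $r_n$ by

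$$
\sqrt n\big([H^\intercal\theta(R_n)]_+-[H^\intercal\theta^*]_+\big)=H^\intercal\delta_n1_{H^\intercal\theta^*>0}+[H^\intercal\delta_n]_+1_{H^\intercal\theta^*=0}+r_n .
$$

Then $|r_n|\le2\|H\|\|\delta_n\|$. By (W2), $r_n=0$ unless $H\in C(\theta^*,\|\delta_n\|/\sqrt n)$. Part 1 of Lemma 3.2 therefore gives $R_nB_1r_n=o_p(1)$. By the definition of $\beta_1(R_n)$,

$$
\begin{aligned}
c^\intercal\sqrt n(\beta_1(R_n)-\beta_1^*)={}&a_n^\intercal\Big\{\sqrt n\,R_ng_1+(R_nB_1H_{2,0}^\intercal)\delta_{0,n}+(R_nB_1H^\intercal1_{H^\intercal\theta^*>0})\delta_n\Big\}\\
&+\kappa_n(\delta_n)+a_n^\intercal R_nB_1r_n .
\end{aligned}
$$

The first term is $m(\xi_n)+o_p(1)$ by (i). The second is $\kappa(\delta_n)+o_p(1)$ by part 3 of Lemma 3.2, because $\kappa_n(0)=\kappa(0)=0$. $\square$

**Lemma 3.4** (The pretest). *If $\hat\Sigma_{21,21}$ has a positive definite limit in probability, then $\mathrm{Lip}(\hat\kappa-\kappa)=o_p(1)$.*

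*Proof.* For some constant $K$, the following event has probability tending to one: the eigenvalues of $\hat\Sigma_{21,21}$ lie in $[1/K,K]$, and $K\|\delta_n\|^2\le\lambda_n$. Work on this event and let $h\ne0$.

If $h^\intercal\theta^*=0$, then $\hat T(h)\le K\|\delta_n\|^2\le\lambda_n$. Conversely, if $\hat T(h)\le\lambda_n$, then

$$
|h^\intercal\theta^*|\le\epsilon_n\|h\|,\qquad\text{where }\epsilon_n\triangleq\big(\sqrt{K\lambda_n}+\|\delta_n\|\big)/\sqrt n=o_p(1).
$$

So $1_{\hat T(h)\le\lambda_n}$ and $1_{h^\intercal\theta^*=0}$ differ only on $C(\theta^*,\epsilon_n)$. It follows that $\mathrm{Lip}(\hat\kappa-\kappa_n)\le\|a_n\|R_nw_{\theta^*,\epsilon_n}$. Parts 1 and 3 of Lemma 3.2 finish the proof. $\square$

### 3.3 Results for the three sampling schemes

We use two classical facts about the sample mean of a fixed vector function $f$ with $P\|f\|^2<\infty$.

- **(F1)** Under (2), the product measures $P_n^n$ are contiguous with respect to $P^n$, and $\sqrt n(\mathbb P_n-P)f\rightsquigarrow N(Pfs,\mathrm{Cov}_Pf)$ under $P_n$. These are consequences of Le Cam's first and third lemmas (van der Vaart and Wellner 1996, Section 3.10).
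- **(F2)** For almost every data sequence from $P$, the conditional law of $\sqrt n(\hat{\mathbb P}_n^{(b)}-\mathbb P_n)f$ converges weakly to $N(0,\mathrm{Cov}_Pf)$ (Bickel and Freedman 1981; van der Vaart 1998, Theorem 23.4).

**Lemma 3.5.** *In each scheme the hypotheses of Theorem 3.1 hold and $\mathbb Z_n\rightsquigarrow Z$. In the bootstrap scheme this convergence also holds conditionally on the data, almost surely.*

*Proof.* In each scheme, $R_nf\to Pf$ in probability whenever $P|f|<\infty$. In the fixed scheme this is the law of large numbers, and contiguity transfers it to the local scheme. In the bootstrap scheme it follows for bounded $f$ from Chebyshev's inequality. It extends to integrable $f$ by truncation, since $\mathbb E|\hat{\mathbb P}_n^{(b)}f|\le P|f|$. Thus all the empirical measures satisfy (i). They satisfy (ii) by $Pg=0$, the central limit theorem, (F1) and (F2). The central limit theorem and (F2) also give the limit of $\mathbb Z_n$ in the fixed and bootstrap schemes.

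The constant sequence $P$ approximates itself, so only $S_n=P_n$ remains. Let $\rho_n$ and $\rho$ be the square roots of the densities of $P_n$ and $P$ with respect to a common dominating probability measure. If $Pf^2<\infty$ and $P_nf^2$ is bounded, we have the standard limit

$$
\sqrt n(P_n-P)f=\int\sqrt n(\rho_n-\rho)\cdot f(\rho_n+\rho)\ \longrightarrow\ \int\tfrac12s\rho\cdot2f\rho=Pfs. \tag{5}
$$

Indeed, the first factor converges in $L_2$ by (2). The second is bounded in $L_2$ and converges in measure, hence weakly. By (A4)(b) and (c), we may apply (5) to every $f$ with $|f|\le F$ and to the coordinates of $g$. Since also $\Sigma_t(P_n)\to\Sigma_{t,\infty}$, the sequence $P_n$ approximates $P$. Subtracting (5) from (F1), with $f=g$, gives $\mathbb Z_n\rightsquigarrow Z$.

Finally consider $\hat\Sigma_{21,21}$. Put $b\triangleq\|B_2\|^2$, which is integrable by (A2). Lemma 3.3 gives $R_n\|\hat g_2-g_2\|^2\le O_p(1)\,n^{-1}R_nb^2$. Because $R_n$ averages over $n$ points, for every $K>0$,

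$$
n^{-1}R_nb^2\le K^2/n+(R_nb1_{b>K})^2=(Pb1_{b>K})^2+o_p(1).
$$

Letting $K\to\infty$ shows that $R_n\|\hat g_2-g_2\|^2=o_p(1)$. By the Cauchy–Schwarz inequality, $R_n\hat g_2\hat g_2^\intercal\to Pg_2g_2^\intercal$ in probability. Hence $\hat\Sigma_{21,21}\to\mathrm{Cov}(\mathbb V_\infty)$ in probability, and this limit is positive definite by (A2). $\square$

*Proof of Theorem 2.1.* By (3), both $\Phi$ and

$$
\Psi(z)\triangleq\Big(\sup_\gamma\Phi(z,\gamma),\ \inf_\gamma\Phi(z,\gamma)\Big)
$$

are finite and Lipschitz. We have $\gamma_n=0$ in the fixed scheme and $\gamma_n\to\gamma^*$ in the local scheme. All three parts now follow from Theorem 3.1, Lemma 3.5 and the continuous mapping theorem in Euclidean space. $\square$

*Proof of Theorem 2.2.* In the bootstrap scheme, Theorem 3.1 gives $(\mathcal U^{(b)}(c),\mathcal L^{(b)}(c))=\Psi(\mathbb Z_n)+e_n$ with $e_n=o_p(1)$. For $\varphi\in BL_1(\mathbb R^2)$,

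$$
\big|\mathbb E_M\varphi(\mathcal U^{(b)}(c),\mathcal L^{(b)}(c))-\mathbb E\varphi(\Psi(Z))\big|\le\mathbb E_M\min(\|e_n\|,2)+\big|\mathbb E_M\varphi(\Psi(\mathbb Z_n))-\mathbb E\varphi(\Psi(Z))\big| .
$$

The first term on the right has expectation tending to zero. Weak convergence implies uniform convergence of integrals over $BL_1(\mathbb R^2)$ (Dudley 2002, Theorem 11.3.3). So, by Lemma 3.5, the second term tends to zero uniformly in $\varphi$, almost surely. For the same reason, Theorem 2.1 gives $\mathbb E\varphi(\mathcal U(c),\mathcal L(c))\to\mathbb E\varphi(\Psi(Z))$ uniformly in $\varphi$. $\square$

*Proof of Corollary 2.3.* Each coordinate of $\Psi(Z)$ equals $a^\intercal Z_1$ plus a function of $Z_2$. Since $a\ne0$ and $\Omega$ is positive definite, each is nondegenerate normal given $Z_2$. Their distribution functions are therefore continuous and strictly increasing.

Let $u_\infty$ be the $1-\alpha/2$ quantile of the first coordinate and $l_\infty$ the $\alpha/2$ quantile of the second. Theorems 2.1 and 2.2, applied along almost surely convergent subsequences, give $(\hat u,\hat l)\to(u_\infty,l_\infty)$ in probability under $P$. By contiguity the same holds under $P_n$.

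In either case the interval covers its target exactly when $\hat l\le\mathbb D_n\le\hat u$. Since $\mathcal L(c)\le\mathbb D_n\le\mathcal U(c)$, the probability that it fails to cover is at most

$$
\Pr(\mathcal U(c)>\hat u)+\Pr(\mathcal L(c)<\hat l)+o(1),
$$

which tends to $\alpha$ by Theorem 2.1. If $P(H^\intercal\theta^*=0)=0$, then $\kappa\equiv0$, and $\mathbb D_n$, $\mathcal U(c)$ and $\mathcal L(c)$ all have the limit $m(Z)$. The coverage probability then tends to $\Pr(l_\infty\le m(Z)\le u_\infty)=1-\alpha$. $\square$

## 4 Discussion

The proof shows why the bounds are regular although the estimator is not. The local parameter enters the estimation error only through the increment of $\kappa$ in (4), and the definition (1) subtracts a consistent estimate of that same increment. In the bootstrap scheme the local parameter is the random vector $\sqrt n(\theta(\mathbb P_n)-\theta^*)$, and it cancels in the same way.

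The supremum is over all of $\mathbb R^p$, and $\lambda_n$ may be any sequence allowed by (A3). We have not assumed bounded or discrete features, a margin condition, fourth moments of the regressors, or a correctly specified working model.

We have treated the main results of LLQPM, which concern two stages of binary treatment. Their Supplement also sketches an extension to more stages and more treatments, with recursively defined bounds. That extension is not proved here.

## References

R. Beran. Diagnosing bootstrap success. *Annals of the Institute of Statistical Mathematics*, 49(1):1–24, 1997.

P.J. Bickel and D.A. Freedman. Some asymptotic theory for the bootstrap. *Annals of Statistics*, 9(6):1196–1217, 1981.

B. Chakraborty, E.B. Laber, and Y. Zhao. Inference for optimal dynamic treatment regimes using an adaptive m-out-of-n bootstrap scheme. *Biometrics*, 69(3):714–723, 2013.

B. Chakraborty, S. Murphy, and V. Strecher. Inference for non-regular parameters in optimal dynamic treatment regimes. *Statistical Methods in Medical Research*, 19(3):317–343, 2010.

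R.M. Dudley. *Real Analysis and Probability*. Cambridge University Press, 2002.

L. Dümbgen. On nondifferentiable functions and the bootstrap. *Probability Theory and Related Fields*, 95:125–140, 1993.

Z. Fang and A. Santos. Inference on directionally differentiable functions. *Review of Economic Studies*, 86(1):377–412, 2019.

E.B. Laber, D.J. Lizotte, M. Qian, W.E. Pelham, and S.A. Murphy. Statistical inference in dynamic treatment regimes. arXiv:1006.5831, version dated November 10, 2011, with online supplement.

E.B. Laber, D.J. Lizotte, M. Qian, W.E. Pelham, and S.A. Murphy. Dynamic treatment regimes: Technical challenges and applications. *Electronic Journal of Statistics*, 8(1):1225–1272, 2014.

S.A. Murphy. A generalization error for Q-learning. *Journal of Machine Learning Research*, 6:1073–1097, 2005.

R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. *Annals of Mathematical Statistics*, 33(2):659–680, 1962.

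J.M. Robins. Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics*. Springer, 2004.

A. Shapiro. Asymptotic analysis of stochastic programs. *Annals of Operations Research*, 30:169–186, 1991.

A.W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

A.W. van der Vaart and J.A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

C.J.C.H. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8(3):279–292, 1992.

J. Wolfowitz. Generalization of the theorem of Glivenko–Cantelli. *Annals of Mathematical Statistics*, 25(1):131–138, 1954.
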